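# On the Optimal Contractivity of Transport Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smallest Lipschitz constant of any map transporting one measure onto another, under the hypotheses of Caffarelli's contraction theorem. Daniels suggested that a flow which rotates the principal axes of the base distribution onto those of the target can contract more than optimal transport. We show that, between Gaussian measures, this alignment is exactly optimal among flow maps, and even among all bi-Lipschitz maps. Maps that spiral and fold can do exponentially better. For a strongly log-concave target, the largest eigenvalue of the base's Hessian bound in Caffarelli's theorem can be replaced by a geometric mean of all its eigenvalues, taken with weights 1 and 2. Up to a universal factor, this is optimal for every Hessian bound in every dimension. We also find the optimal constant for anisotropic targets with regularly decaying spectrum, up to a factor depending only on that regularity, and for all pairs of planar Gaussians, up to a universal factor.

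## 1 Introduction

A Lipschitz map from a base distribution $\mu_0$ onto a target $\mu_1$ transfers functional inequalities from $\mu_0$ to $\mu_1$, and it gives a sampler for $\mu_1$ that is stable under perturbations of its input. Most results on such maps bound the Lipschitz constant of one construction, such as optimal transport, reverse heat flow, or stochastic interpolation. We ask how small the constant can be when the construction is free.

**Definition 1.** For probability measures $\mu_0,\mu_1$ on $\mathbb R^d$, let
$$L(\mu_0,\mu_1)=\inf\{\operatorname{Lip}(T):T_\#\mu_0=\mu_1\}.$$
Let $L_{\rm bi}(\mu_0,\mu_1)$ be the same infimum over maps $T$ that have a Lipschitz inverse. No bound is imposed on $\operatorname{Lip}(T^{-1})$.

By Grönwall's lemma, the second class contains the flow map of every velocity field with $\int_0^1\operatorname{Lip}(v_t)\,dt<\infty$.

We write $\gamma=\mathcal N(0,1)$ and $\langle x\rangle=\sqrt{1+x^2}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to universal constants. All measures have finite second moment. Our point of comparison is the matrix form of Caffarelli's theorem.

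**Proposition 2** (Caffarelli [6]; Chewi and Pooladian [7, Theorem 5]). *Let $\mu_i=e^{-V_i}$ with $V_i\in C^2(\mathbb R^d)$. Suppose $\nabla^2V_0\preccurlyeq\Sigma_0^{-1}$ and $\nabla^2V_1\succcurlyeq\Sigma_1^{-1}$ for commuting positive definite matrices $\Sigma_0,\Sigma_1$. Then the optimal transport map $\nabla\phi$ from $\mu_0$ to $\mu_1$ satisfies $0\preccurlyeq\nabla^2\phi\preccurlyeq\Sigma_0^{-1/2}\Sigma_1^{1/2}$.*

When the two matrices are equal, this gives a contraction. Consequently Gaussian endpoints maximize $L$ under given Hessian bounds (Section 4), and we treat them first. Let
$$\sigma_1\ge\dots\ge\sigma_d>0,\qquad \tau_1\ge\dots\ge\tau_d>0$$
be the eigenvalues of $\Sigma_0^{1/2}$ and $\Sigma_1^{1/2}$, and put $r_i=\tau_i/\sigma_i$.

Daniels [8] proved that stochastic interpolation flow from a standard Gaussian attains Caffarelli's constant. The closing discussion of [8] observes that optimal transport between anisotropic Gaussians can be much less contractive than a map which first aligns their ordered principal axes, and proposes rotating flows as a route to better maps. The aligned linear map has constant $\max_i r_i$. We show that no flow improves on this, and that the optimum over all maps is governed by a different quantity.

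**Definition 3.** Set
$$\Lambda=\max_{1\le k\le d}\ \max_{w\in\{1,2\}^k}\Big(\prod_{i\le k}r_i^{w_i}\Big)^{1/(w_1+\dots+w_k)},\qquad \Delta(\tau)=\max_{1\le k\le d}\frac{(\tau_1\cdots\tau_k)^{1/k}}{\tau_k}.$$

The number $\Delta(\tau)$ measures the regularity of the target spectrum. It equals $1$ for an isotropic target, and it is at most $e^p$ when $\tau_k=k^{-p}$.

**Theorem 4.** *Let $\mu_0=\mathcal N(0,\Sigma_0)$ and $\mu_1=\mathcal N(0,\Sigma_1)$, for arbitrary positive definite matrices in any dimension. Then:*

1. *$L_{\rm bi}(\mu_0,\mu_1)=\max_i r_i$, and the flow of a rotating stochastic interpolant attains this value.*
2. *$L(\mu_0,\mu_1)\ge\Lambda/9$.*
3. *$L(\mu_0,\mu_1)\le C\,\Delta(\tau)^{14}\Lambda$.*

For example, take $\mu_1=\mathcal N(0,I_d)$, and let $\mu_0$ have standard deviation $\varepsilon<1$ in $m$ directions and $1$ in the others. Then
$$L_{\rm bi}=\varepsilon^{-1},\qquad L\asymp\varepsilon^{-2m/(d+m)}.$$
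With $m=1$ and $\varepsilon=2^{-d}$, optimal transport and every flow have Lipschitz constant at least $2^d$, while some transport map has a bounded constant.

For non-Gaussian measures with $\nabla^2V_0\preccurlyeq M$ and $\nabla^2V_1\succcurlyeq\kappa I_d$, the theorem replaces Caffarelli's constant $\sqrt{\|M\|_{\rm op}/\kappa}$ by $C\sqrt{\bar\eta/\kappa}$. Here $\bar\eta$ is a weighted geometric mean of the eigenvalues of $M$, and the bound has the optimal order for every $M$ (Theorem 11). In Section 5 we determine $L$ up to a constant for all planar Gaussians. That result shows that some power of $\Delta(\tau)$ is necessary in part 3.

The weight $2$ has the following explanation. Far from the origin, each target point must come from a base point with the same potential, to leading order. At such a point a contraction forces the base potential to have the smaller gradient. For a standard Gaussian target, this confines a coordinate of standard deviation $\sigma<1$ to a fraction $\sigma$ of its range. That coordinate therefore contributes a factor $\sigma^2$, rather than $\sigma$, to the usable volume. The upper bound comes from a spiral which uses this volume up to a constant factor.

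## 2 Related Work

### 2.1 Lipschitz transport

Anisotropic versions of Caffarelli's theorem are due to Valdimarsson [20] and to Chewi and Pooladian [7]. Proposition 2 is an equality for Gaussians, so it cannot be improved as a statement about the optimal transport map. Recent extensions include [2, 13].

Kim and Milman [14] introduced transport by reverse heat flow, which was developed further in [16]. Bounds for stochastic interpolants [1] appear in [8, 19]. Between Gaussians, all of these constructions give linear maps, whose constants are at least $\max_i r_i$. We know of no earlier determination of $L$ for anisotropic Gaussians, even in the plane.

### 2.2 Obstructions

The existence of a measure-preserving contraction defines Gromov's Lipschitz order [11, Chapter 3½]. Theorem 4 describes this order on Gaussian spaces with regular target spectrum, up to a constant rescaling. Known obstructions include E. Milman's comparison of spectra [17], the obstructions on curved spaces in [3, 9], and isoperimetric bounds for multimodal targets [18]. Our lower bound instead passes to a limit map at infinity, by the argument behind the contraction principle of large deviations.

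### 2.3 Folding

Trading length in one direction for width in another is a classical idea. Conditions on products of side lengths govern simulations between rectangular grids (Kosaraju and Atallah [15]) and expanding embeddings of rectangles (see Guth [12]), with constants depending on the dimension. Bailey and Telgarsky [4] use tent maps to raise the dimension of a noise distribution approximately.

Lemma 7(3) below is a fold of this classical kind. Exact transport of Gaussian tails changes the exponents in the product condition, and a dimension-free constant requires a separate argument.

## 3 Proof of Theorem 4

Let $\psi(x)=\min(x,x^2)$. By Definition 3,
$$\ell\ge\Lambda\iff\prod_{i\le k}\psi(\ell\sigma_i/\tau_i)\ge1\quad\text{for all }k\le d.\tag{1}$$
We will also use that $\psi(bx)\ge b\,\psi(x)$ for $b\ge1$. Orthogonal changes of variables do not affect $L$ or $L_{\rm bi}$, so we take both covariances to be diagonal, with decreasing entries, except where stated.

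### 3.1 The lower bounds

Suppose there is an $\ell$-Lipschitz transport map, and put $a_i=\ell\sigma_i$. Rescaling gives a $1$-Lipschitz map $T$ from $\nu_0=\mathcal N(0,\operatorname{diag}(a_i^2))$ onto $\mu_1$. By Arzelà–Ascoli, the maps $T_n(x)=T(nx)/n$ converge locally uniformly, along a subsequence, to a $1$-Lipschitz map $S$ with $S(0)=0$. Write
$$E_0(x)=\sum_i x_i^2/a_i^2,\qquad E_1(y)=\sum_i y_i^2/\tau_i^2 .$$

**Lemma 5.** *For every $y\in\mathbb R^d$ there is a point $x$, called a contact point of $y$, such that $S(x)=y$, $E_0(x)=E_1(y)$, and*
$$\sum_i\frac{x_i^2}{a_i^2(a_i^2+h)}\le\sum_i\frac{y_i^2}{\tau_i^2(\tau_i^2+h)}\qquad\text{for all }h\ge0.\tag{2}$$

*Proof.* We use the Gaussian asymptotics $-2n^{-2}\log\nu_0(nD)\to\inf_DE_0$ for nonempty open $D$, and their analogue for $\mu_1$.

Fix $x$ and $\varepsilon>0$. For large $n$ in the subsequence, $T_n$ maps the ball $D$ of radius $\varepsilon$ about $x$ into the ball $D'$ of radius $2\varepsilon$ about $S(x)$. Hence $\nu_0(nD)\le\mu_1(nD')$, and so $\inf_{D'}E_1\le\inf_DE_0$. Letting $\varepsilon\to0$ gives
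$$E_1\circ S\le E_0.\tag{3}$$

Now fix $y$ and let $F=\{E_0\le E_1(y)+\varepsilon\}$. If $y\notin S(F)$, then some open ball $D\ni y$ misses $T_n(F)$ for all large $n$. Thus $\mu_1(nD)\le\nu_0(nF^c)$, which gives the contradiction $E_1(y)\ge E_1(y)+\varepsilon$. So $y\in S(F)$ for every $\varepsilon$. By compactness and (3), $y$ has a preimage $x$ with $E_0(x)=E_1(y)$.

For $h>0$ and every $z$, (3) and the Lipschitz bound give
$$E_1(S(z))+|y-S(z)|^2/h\le E_0(z)+|x-z|^2/h .$$
Minimizing each side yields $\sum_i y_i^2/(\tau_i^2+h)\le\sum_i x_i^2/(a_i^2+h)$. Subtract this from $E_1(y)=E_0(x)$ and divide by $h$ to get (2). The case $h=0$ follows by continuity. ∎

*Proof of part 1.* If $T$ has a Lipschitz inverse, then $S$ is bi-Lipschitz. By Lemma 5 it is onto and $E_0\circ S^{-1}=E_1$.

Fix $k$. The sphere of radius $\tau_k$ in $\mathbb R^k\times\{0\}$ lies in $\{E_1\le1\}$. By the Borsuk–Ulam theorem, it contains points $\pm y$ whose preimages have the same first $k-1$ coordinates. These preimages lie in $\{E_0\le1\}$, so they are at distance at most $2a_k$. Therefore $\tau_k\le a_k$, that is, $\ell\ge r_k$.

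For attainment, return to general $\Sigma_1$ and choose $O\in SO(d)$ with $O^{\mathsf T}\Sigma_1O=\operatorname{diag}(\tau_i^2)$. Let $O_t$ be a smooth path in $SO(d)$ from $I_d$ to $O$. For independent $X_i\sim\mu_i$, consider the interpolant
$$X_t=O_t\big((1-t)X_0+tO^{\mathsf T}X_1\big).$$
With $D_t=\operatorname{diag}\big(\sqrt{(1-t)^2\sigma_i^2+t^2\tau_i^2}\big)$, its velocity is
$$\mathbb E[\dot X_t\mid X_t=x]=(\dot O_tO_t^{\mathsf T}+O_t\dot D_tD_t^{-1}O_t^{\mathsf T})x .$$
The flow map is $O_tD_tD_0^{-1}$, which has norm $\max_i r_i$ at $t=1$. ∎

*Proof of part 2.* Let $g:(0,\infty)\to(0,\infty)$ be continuous, with $d\log g/d\log r$ equal to $2$ on the union of the intervals $(a_i,\tau_i)$ with $a_i<\tau_i$, and equal to $1$ elsewhere.

These intervals are disjoint from the intervals $(\tau_j,a_j)$ with $\tau_j<a_j$. Indeed, a common point would give $a_i<a_j$ and $\tau_j<\tau_i$, although both sequences are nonincreasing. It follows that
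$$g(a_i)/g(\tau_i)=\psi(a_i/\tau_i)\quad\text{for all }i.$$

The function $f(p)=p^2/g(\sqrt p)^2$ is nondecreasing, and $f(p)/p$ is nonincreasing. By Lemma 14, some nonnegative combination of the functions $p\mapsto1/(p(p+h))$ is within a factor $2$ of $g(\sqrt p)^{-2}$ at all the points $a_i^2,\tau_i^2$. Taking this combination of the inequalities (2) gives, at contact points,
$$\sum_i x_i^2/g(a_i)^2\le4\sum_i y_i^2/g(\tau_i)^2 .$$
Thus the image under $S$ of the ellipsoid with semiaxes $2g(a_i)$ contains the ellipsoid with semiaxes $g(\tau_i)$. Lemma 15 gives
$$\prod_{i\le k}\psi(a_i/\tau_i)\ge(6\sqrt2)^{-k}\ge9^{-k}\quad\text{for all }k.$$
By (1), $9\ell\ge\Lambda$. ∎

### 3.2 Spiral coordinates

The upper bound rests on one Knothe–Rosenblatt map. Fix $0<\delta\le1$. Let $Y\sim\gamma$, and let $\Xi$ be independent of $Y$, with density $\chi$ on $(-1,1)$ equal to either $\frac12$ or $1-|v|$. Put
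$$\Theta=\operatorname{arsinh}Y-\delta\,\Xi .$$
Let $\theta=\theta(x_1)$ be the increasing map from $\gamma$ to the law of $\Theta$. Let $\zeta=\zeta(\theta,x_2)$ be the increasing map, in $x_2$, from $\gamma$ to the law of $\Xi$ given $\Theta=\theta$. Finally put $y=\sinh(\theta+\delta\zeta)$. Under $\gamma\otimes\gamma$, the triple $(\theta,\zeta,y)$ has the law of $(\Theta,\Xi,Y)$.

**Lemma 6.** *The functions $\theta,\zeta,y$ of $(x_1,x_2)$ are $C^1$. They satisfy $\langle y\rangle\asymp\langle x_1\rangle$ and*
$$\langle y\rangle\,\theta'\lesssim1,\qquad \delta\langle y\rangle|\partial_1\zeta|\lesssim1,\qquad \sqrt\delta\,\langle y\rangle|\partial_2\zeta|\lesssim1,\qquad \sqrt\delta\,\langle y\rangle(1-|\zeta|)\lesssim\langle x_2\rangle .$$
*In particular, $|\partial_1y|\lesssim1$ and $|\partial_2y|\lesssim\sqrt\delta$.*

The proof is in Appendix A. We also use the increasing map from $\gamma$ to the law of the norm of a standard planar Gaussian,
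$$\varrho(x)=\sqrt{-2\log\gamma([x,\infty))}.$$
The usual Gaussian tail estimates give $\varrho(x)\lesssim\langle x\rangle$ and $\varrho'\lesssim1$.

Our intermediate spaces are cones. Let $H(\lambda;q_1,\dots,q_n)$ be $\mathbb R\times[0,1]^n$, with the measure $\gamma\otimes\mathrm{Leb}$ and the Riemannian metric
$$\lambda^2\Big(dx^2+\langle x\rangle^2\sum_i q_i^2\,du_i^2\Big).$$
We call $\lambda$ the *scale* and the $q_i$ the *apertures*. For $n=0$, the space $H(\lambda)$ is isomorphic to the line with the measure $\mathcal N(0,\lambda^2)$. Products carry the product measure and the $\ell^2$ product metric.

Write $X\succ X'$ if there is a $1$-Lipschitz measure-preserving map from $X$ to $X'$. This relation is transitive and is preserved by taking products. Decreasing a scale or an aperture is an instance of it. Write $X\rightsquigarrow X'$ if there is a measure-preserving map with a universal Lipschitz constant.

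**Lemma 7.** *Let $\mathbf q,\mathbf q'$ be possibly empty lists of apertures.*

1. *If $s\le\lambda\le a$, then $H(a;\mathbf q)\times H(s)\rightsquigarrow H(\lambda;\mathbf q,as^2/\lambda^3)$.*
2. *If $1\le\lambda\le a$ and $q\le1$, then $H(a)\times H(1;q)\rightsquigarrow H(\lambda;a/\lambda^3,q/\lambda^2)$.*
3. *If $p'q'=pq$ and $\max(p',q')\le p$, then $H(\lambda;\mathbf q,p,q)\rightsquigarrow H(\lambda;\mathbf q,p',q')$.*
4. *$H(\lambda;1,\mathbf q,\mathbf q')\rightsquigarrow H(\lambda;\mathbf q)\times H(\lambda;\mathbf q')$.*

*Proof.* All the maps below are locally Lipschitz, so it suffices to bound their differentials almost everywhere. Let $\omega(r)=2\operatorname{dist}(r,\mathbb Z)$. It sends any variable that is uniform modulo $1$ to a uniform variable on $[0,1]$.

In parts 1 and 2 take $\Xi=V-W$, with $Y,V,W$ independent and $V,W$ uniform on $[0,1]$. Given $(Y,W)$, the variable $\Theta/\delta$ is uniform modulo $1$. Hence $(Y,\omega(\Theta/\delta),W)$ has law $\gamma\otimes\mathrm{Leb}\otimes\mathrm{Leb}$.

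(1) Take $\delta=s^2/\lambda^2$ and map $(x_1,\mathbf u,x_2)\mapsto(y,\mathbf u,\omega(\theta/\delta))$. This preserves measure. By Lemma 6, the components of the image length element satisfy
$$\lambda|dy|\lesssim a|dx_1|+s|dx_2|,\qquad \lambda\langle y\rangle q_i|du_i|\lesssim a\langle x_1\rangle q_i|du_i|,\qquad a\delta\langle y\rangle\,|d\omega(\theta/\delta)|\lesssim a|dx_1| .$$

(2) Take $\delta=\lambda^{-2}$ and map
$$(x_1,x_2,u)\mapsto(y,\omega(\theta/\delta),w),\qquad w=\max(0,-\zeta)+(1-|\zeta|)u .$$
Given $(Y,\Xi)$, the variable $W$ is uniform on the interval with left endpoint $\max(0,-\Xi)$ and length $1-|\Xi|$. So the map preserves measure. Its first two components are bounded as in part 1, with $s=1$. For the third,
$$q\sqrt\delta\,\langle y\rangle|dw|\le q\sqrt\delta\,\langle y\rangle\big(|d\zeta|+(1-|\zeta|)|du|\big)\lesssim q\lambda|dx_1|+q|dx_2|+q\langle x_2\rangle|du| .$$
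This suffices because $q\le1$ and $\lambda\le a$.

(3) The hypotheses give $q'\ge q$, so $n=\lceil q'/q\rceil\le2p/p'$. On the last two coordinates use
$$(u,v)\mapsto\big(\omega(nu),\ \omega(u+v/n)\big).$$
Write $nu=k+z$ with $k$ an integer and $z\in[0,1)$. Then $(k+v)/n$ is uniform on $[0,1]$ and independent of $z$, so the two outputs are independent and uniform. The Lipschitz bound follows from $np'\le2p$, $q'\le p$ and $q'/n\le q$.

(4) Let $u$ be the coordinate of aperture $1$. Use the Box–Muller map $(x,u)\mapsto\varrho(x)(\cos2\pi u,\sin2\pi u)$, and keep the other coordinates. The two outputs are independent standard Gaussians. Their absolute values are $\lesssim\langle x\rangle$, and their differentials are $\lesssim|dx|+\langle x\rangle|du|$. ∎

Dividing the output scales by a constant turns these maps into contractions. We need five combinations.

**Lemma 8.** *There is a universal $Q\ge2$ such that the following hold whenever $s,s'\le1\le\lambda$.*

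- **Start.** *If $a\ge\lambda$, then $H(a)\times H(s)\succ H(\lambda/Q;as^2\lambda^{-3})$.*
- **Refill.** *If $a\ge\lambda^3$ and $q\le1$, then $H(a)\times H(1;q)\succ H(\lambda/Q)\times H(\lambda/Q;aq\lambda^{-5})$.*
- **Emit.** *If $q\ge1$, then $H(\lambda;q)\times H(s)\succ H(\lambda/Q)\times H(\lambda/Q;qs^2\lambda^{-2})$.*
- **Fork.** *If $1\le p\le qs^2\lambda^{-2}$, then*
$$H(\lambda;q)\times H(s)\times H(s')\succ H(\lambda/Q;p)\times H\big(\lambda/Q;\,q(ss')^2\lambda^{-4}/p\big).$$
- **Finish.** *If $q\ge1$, then $H(\lambda;q)\succ H(\lambda/Q)\times H(\lambda/Q)$.*

*Proof.* Start is part 1 of Lemma 7. Finish is part 4, after lowering $q$ to $1$. Refill composes parts 2, 3 and 4, and Emit composes parts 1, 3 and 4. In both, part 3 is used to make the first aperture equal to $1$.

For Fork, put $e=s^2/\lambda^2$ and $e'=s'^2/\lambda^2$. Two uses of part 1 give the apertures $(q,e,e')$. Two uses of part 3 change them to $(1,qe,e')$ and then to $(1,p,qee'/p)$. Now apply part 4. ∎

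### 3.3 Removing the dimension

Every move loses a factor $Q$ in scale, so a direct iteration would lose $Q^d$. We avoid this in two ways. A cone that must serve many coordinates is split along a balanced tree. A cone that must be fed by many coordinates has its scale restored by Refill.

Define universal constants $\beta$ and $B$ by $2^\beta=Q^3$ and $B=9^{12\beta}$.

**Lemma 9.** *Let $m\ge2$, $\tau_1,\dots,\tau_m\ge1$, and $s_1,\dots,s_{m-2}\le1$. Suppose*
$$\lambda\ge m^\beta\max_i\tau_i,\qquad q\ge m^{-12\beta}\prod_{i\le m}(B\tau_i^6)\prod_{i\le m-2}s_i^{-2}.$$
*Then $H(\lambda;q)\times\prod_iH(s_i)\succ\prod_iH(\tau_i)$.*

*Proof.* We induct on $m$. We may assume that $\tau_1$ is the largest target and that $\lambda=m^\beta\tau_1\ge Q^3\tau_1$. Since $B^m\ge m^{18\beta}$, the threshold for $q$ is at least $\lambda^6\prod_i s_i^{-2}\ge1$.

If $m\le4$, apply Emit $m-2$ times and then Finish. The aperture stays at least $1$, and every output has scale at least $\lambda/Q^3\ge\tau_1$.

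If $m\ge5$, divide $\tau_2,\dots,\tau_m$ into two groups of sizes $m_1,m_2\in[m/3,m/2]$. Divide $s_4,\dots,s_{m-2}$ into groups of sizes $m_1-2$ and $m_2-2$. Let $q_1,q_2\ge1$ be the aperture thresholds of these two smaller problems. Then
$$\frac q{q_1q_2}\ge B\Big(\frac{m_1m_2}m\Big)^{12\beta}\frac{\tau_1^6}{(s_1s_2s_3)^2}\ge\frac{\lambda^6}{(s_1s_2s_3)^2}.$$
Apply Emit with $s_1$, which supplies $H(\tau_1)$. Then apply Fork with $s_2,s_3$ and $p=q_1$. The resulting cones have apertures at least $q_1$ and $q_2$, and scale $\lambda/Q^2\ge(m/2)^\beta\tau_1$. The inductive hypothesis applies to both. ∎

**Proposition 10.** *Let $\tau_1\ge\dots\ge\tau_d>0$ and $a_1,\dots,a_d>0$ satisfy*
$$\prod_{i\le k}\psi(a_i/\tau_i)\ge\prod_{i\le k}B^3(\tau_i/\tau_k)^{14}\qquad\text{for all }k\le d.\tag{4}$$
*Then $\prod_iH(a_i)\succ\prod_iH(\tau_i)$.*

*Proof.* Condition (4) passes to initial segments. By induction on $d$, it is therefore enough to find one $j\le d$ with
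$$\prod_{i\ge j}H(a_i)\succ\prod_{i\ge j}H(\tau_i).\tag{5}$$
If $a_d\ge\tau_d$, take $j=d$. Otherwise rescale so that $\tau_d=1$, and classify the indices as follows.

- An index is *thin* if $a_i<\tau_i$. Put $s_i=a_i/\tau_i<1$ and $P_i=B\tau_i^6/s_i^2$. Since $s_i\le a_i$, we may replace $H(a_i)$ by $H(s_i)$.
- An index is *wide* if $G_i:=a_i/(B^3\tau_i^{15})\ge1$.
- The other indices are *neutral*. For these, $H(a_i)\succ H(\tau_i)$ directly.

The ratio $\psi(a_i/\tau_i)/(B^3\tau_i^{14})$ equals $G_i$ for wide indices. It is at most $1$ for neutral indices and at most $1/(BP_i)$ for thin ones. So (4) with $k=d$ gives
$$\prod_{\text{wide}}G_i\ge\prod_{\text{thin}}BP_i.\tag{6}$$
Since $d$ is thin, a wide index exists. Let $j_1$ be the largest one.

We use the wide indices in decreasing order, one per round, together with some thin indices. Before the first round, only $d$ counts as used. Define the *balance*
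$$q=\prod_{\text{used wide}}G_i\Big/\prod_{\text{used thin}}BP_i .$$
Initially $q=1/(BP_d)\le s_d^2<1$. We will show that the round of the wide index $j$ uses only indices $i\ge j$, and that it either proves (5) or ends with $q<1$ and
$$\prod_{i\text{ used}}H(a_i)\succ H(1;q)\times\prod_{i\text{ used},\ i\ne j_1,d}H(\tau_i).\tag{7}$$
By (6), $q<1$ is impossible once every wide index is used. Hence some round proves (5).

*The round of $j$.* Let $U$ be the set of unused thin indices larger than $j$. If $qG_j<1$, let $J=\varnothing$. Otherwise let $J$ be a maximal subset of $U$ with $\prod_JBP_i\le qG_j$. Put
$$n=|J|,\qquad b=qG_j\Big/\prod_JBP_i,\qquad\lambda=Q^2(n+2)^\beta\tau_j .$$
We have $G_j\ge B^n$. Also $\lambda^9\le2^{15\beta(n+1)}\tau_j^9\le B^{n+1}\tau_j^9$. Therefore
$$a_j\lambda^{-9}\ge B^{2-n}\tau_j^6G_j\ge1 .$$

If $j\ne j_1$, apply Refill to $H(a_j)$ and the cone in (7). Its Gaussian output supplies $H(\tau_j)$. If $j=j_1$, apply Start to $H(a_j)\times H(s_d)$ and use $q\le s_d^2$. In either case we obtain a cone $H(\lambda/Q;\bar q)$ with
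$$\bar q=a_jq\lambda^{-5}\ge\lambda^4B^2\tau_j^6\;b\prod_JP_i .\tag{8}$$

*Case 1: $qG_j<1$.* The new balance is $b=qG_j$. By (8) we can shrink the cone to $H(1;b)$, which gives (7).

*Case 2: $qG_j\ge1$ and $J=U$.* Here $b\ge1$. Apply Lemma 9 with the $n+2$ targets indexed by $J\cup\{j_1,d\}$ and the $n$ sources indexed by $J$. Its hypotheses follow from (8) and the choice of $\lambda$, because these targets are at most $\tau_j$ and $\tau_d=1$. Every thin or wide index $i\ge j$ has now been used and supplied. Adding the neutral ones proves (5).

*Case 3: $qG_j\ge1$ and $J\ne U$.* Again $b\ge1$. Choose $l\in U\setminus J$ and use the thin indices in $J\cup\{l\}$. By maximality of $J$, the new balance $q'=b/(BP_l)$ is less than $1$.

If $n=0$, apply Emit with $s_l$. This supplies $H(\tau_l)$ and a cone of scale at least $1$ and aperture at least $bs_l^2\ge q'$. So (7) holds.

If $n\ge1$, choose $i_0\in J$ and apply Fork with $s_{i_0},s_l$ and
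$$p=s_{i_0}^2s_l^2P_l\prod_JP_i=\prod_{J\cup\{l\}}(B\tau_i^6)\prod_{J\setminus\{i_0\}}s_i^{-2}.$$
This is allowed: $p\ge1$, and $p\le\bar q\,s_{i_0}^2\lambda^{-2}$ follows from (8) and $s_l^2P_l\le B\tau_j^6$. Both new cones have scale $(n+2)^\beta\tau_j$.

By Lemma 9, the first cone and the sources indexed by $J\setminus\{i_0\}$ supply the $n+1$ targets indexed by $J\cup\{l\}$. By (8), the second cone has aperture at least $b/P_l\ge q'$. Shrinking it to $H(1;q')$ gives (7). ∎

*Proof of part 3.* By (1) and the definition of $\Delta(\tau)$, the numbers $a_i=B^3\Delta(\tau)^{14}\Lambda\sigma_i$ satisfy (4). Compose the dilation by $B^3\Delta(\tau)^{14}\Lambda$ with the contraction from Proposition 10. ∎

## 4 Non-Gaussian Endpoints

We can now give the optimal form of Caffarelli's theorem when the transport map is unrestricted.

**Theorem 11.** *Let $M$ be positive definite with eigenvalues $\eta_1\le\dots\le\eta_d$, let $\kappa>0$, and set*
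$$\bar\eta=\max_{w\in\{1,2\}^d}\Big(\prod_i\eta_i^{w_i}\Big)^{1/(w_1+\dots+w_d)} .$$
*If $\mu_i=e^{-V_i}$ with $V_i\in C^2(\mathbb R^d)$, $\nabla^2V_0\preccurlyeq M$ and $\nabla^2V_1\succcurlyeq\kappa I_d$, then*
$$L(\mu_0,\mu_1)\le C\sqrt{\bar\eta/\kappa}.$$
*For every $M$ and $\kappa$, some such pair has $L\ge\frac19\sqrt{\bar\eta/\kappa}$ and $L_{\rm bi}=\sqrt{\eta_d/\kappa}$.*

*Proof.* Proposition 2, applied with equal matrices, gives contractions from $\mu_0$ onto $\mathcal N(0,M^{-1})$ and from $\mathcal N(0,\kappa^{-1}I_d)$ onto $\mu_1$. For these two Gaussians, $\Delta(\tau)=1$ and $r_i=\sqrt{\eta_i/\kappa}$. Since $r_i$ is nondecreasing, the maximum defining $\Lambda$ is attained at $k=d$. Thus $\Lambda=\sqrt{\bar\eta/\kappa}$, and all the claims follow from Theorem 4. ∎

The base measure need not be log-concave. By the inequality of arithmetic and geometric means, $\bar\eta\le2\operatorname{tr}(M)/d$. In particular, up to a universal factor, the average eigenvalue of $M$ can replace the largest one.

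Two-sided Hessian bounds give estimates for each individual pair of measures.

**Corollary 12.** *Suppose that $K^{-1}\Sigma_0^{-1}\preccurlyeq\nabla^2V_0\preccurlyeq\Sigma_0^{-1}$ and $\Sigma_1^{-1}\preccurlyeq\nabla^2V_1\preccurlyeq K\Sigma_1^{-1}$ for some $K\ge1$. Then*
$$\frac{\Lambda}{9K}\le L(\mu_0,\mu_1)\le C\Delta(\tau)^{14}\Lambda,\qquad\frac{\max_i r_i}{K}\le L_{\rm bi}(\mu_0,\mu_1)\le\max_i r_i .$$

*Proof.* Proposition 2 gives contractions
$$\mathcal N(0,K\Sigma_0)\to\mu_0\to\mathcal N(0,\Sigma_0),\qquad\mathcal N(0,\Sigma_1)\to\mu_1\to\mathcal N(0,\Sigma_1/K).$$
Their inverses are optimal transport maps, and are Lipschitz by Proposition 2 with scalar matrices. Compose with these maps and apply Theorem 4. ∎

## 5 Arbitrary Spectra in the Plane

In dimension two we need no regularity assumption on the target.

**Theorem 13.** *For nondegenerate Gaussian measures on $\mathbb R^2$,*
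$$L(\mu_0,\mu_1)\asymp\min\Big\{\max(r_1,r_2),\ \frac{\tau_1}{(\sigma_1\sigma_2^2)^{1/3}}\Big\}.$$
*The upper bound is achieved by an injective $C^1$ map.*

*Proof.* The aligned linear map gives the first term. For the second, use Lemma 6 with $\chi=\frac12$, and define the spiral
$$\Psi(x_1,x_2)=\varrho(y)\big(\cos(\pi\theta/\delta),\ \sin(\pi\theta/\delta)\big).$$
Given $Y$, the variable $\Theta$ is uniform on an interval of length $2\delta$. Hence $\Psi$ preserves $\gamma\otimes\gamma$. It is injective, because its value determines $y$ and $\theta\bmod2\delta$, while $|\theta-\operatorname{arsinh}y|<\delta$.

Lemma 6 gives $|\partial_1\Psi|\lesssim1/\delta$ and $|\partial_2\Psi|\lesssim\sqrt\delta$. With $\delta=(\sigma_2/\sigma_1)^{2/3}$, the map
$$x\mapsto\operatorname{diag}(\tau_1,\tau_2)\,\Psi(x_1/\sigma_1,x_2/\sigma_2)$$
has Lipschitz constant $\lesssim\tau_1/(\sigma_1\sigma_2^2)^{1/3}$.

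For the lower bound we use the notation of Section 3.1. A contact point $x$ of $(\tau_1,0)$ satisfies $\tau_1\le|x|\le a_1$, so $\ell\ge r_1$. If $a_2\ge\tau_2/2$, we are done. Assume $a_2<\tau_2/2$, and write $\xi=(x_1/a_1,x_2/a_2)$ for contact points.

By (2) with $h=0$, a contact point of $(0,\tau_2)$ has $|\xi|=1$ and $|\xi_2|\le a_2/\tau_2\le\frac12$. Let $\rho\in[\sqrt3/2,1]$ be its value of $|\xi_1|$. Likewise, contact points of $(\pm\rho\tau_1,0)$ have $|\xi|=\rho$ and $|\xi_2|\le\rho a_2/\tau_1$. So all three points satisfy
$$\rho-a_2^2/\tau_1^2\le|\xi_1|\le\rho,\qquad|x_2|\le\tau_1/4 .$$
Two of them have first coordinates of the same sign, and their images are at least $\rho\tau_1$ apart. Therefore
$$\frac{\sqrt3}2\,\tau_1\le\frac{a_1a_2^2}{\tau_1^2}+\frac{\tau_1}2 .$$
This gives $\ell^3\sigma_1\sigma_2^2\ge\tau_1^3/3$. ∎

For $K\ge1$, take $\tau=(K,1)$ and $\sigma=(K^3,K^{-1})$. Then $\Lambda=1$ and $\Delta(\tau)=\sqrt K$, while $L\asymp K^{2/3}$. So the exponent of $\Delta(\tau)$ in Theorem 4 cannot be smaller than $4/3$.

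## 6 Discussion

For Gaussian endpoints, Theorem 4 settles what the rotating flows proposed in [8] can achieve: they attain $\max_i r_i$, and no flow does better. It also says when that value is close to the best possible. Since
$$\Lambda\ge(r_1\cdots r_k)^{1/k}\ge r_k/\Delta(\sigma)\quad\text{for every }k,$$
alignment is within a factor $9\Delta(\sigma)$ of the optimum over all maps. Large nonlinear gains therefore require a base spectrum with a steep drop, as for a low-dimensional distribution thickened by a little noise.

Several questions remain open. We have not determined $L$ for $d\ge3$ when $\Delta(\tau)$ is large, and Theorem 13 shows that the answer must involve more than $\Lambda$. Our maps in dimensions $d\ge3$ use folds, and we do not know whether they can be made injective with the same bounds. Finally, the lower bounds use exact transport of the tails. They do not address maps that reach the target only up to a fixed error in total variation.

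## A Additional Lemmas

The first two lemmas are standard. Lemma 14 is the usual comparison for quasi-concave functions in interpolation theory [5], and Lemma 15 is a volumetric covering estimate.

**Lemma 14.** *Let $f:(0,\infty)\to(0,\infty)$ be nondecreasing, with $f(p)/p$ nonincreasing. For every finite $F\subset(0,\infty)$ there are $c_h\ge0$ such that*
$$\tfrac12f(p)\le\sum_{h\in F}c_h\frac{ph}{p+h}\le2f(p)\qquad(p\in F).$$

*Proof.* The function $\tilde f(p)=\min_{h\in F}f(h)(1+p/h)$ is positive, concave and increasing, and $f\le\tilde f\le2f$ on $F$. Consider the piecewise linear function that vanishes at $0$, interpolates $\tilde f$ on $F$, and is constant beyond $\max F$. It is concave, so it equals $\sum_{h\in F}c_h\min(p,h)$ with $c_h\ge0$. Finally, $\frac12\min(p,h)\le ph/(p+h)\le\min(p,h)$. ∎

**Lemma 15.** *Let $\mathcal E_a,\mathcal E_b\subset\mathbb R^d$ be centered coordinate ellipsoids with nonincreasing semiaxes $(a_i)$ and $(b_i)$. If a $1$-Lipschitz image of $\mathcal E_a$ contains $\mathcal E_b$, then $b_1\cdots b_k\le(3\sqrt2)^ka_1\cdots a_k$ for every $k$.*

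*Proof.* Take a maximal $a_k$-separated set in $\mathcal E'=\mathcal E_a\cap\mathbb R^k$. The open balls in $\mathbb R^k$ of radius $a_k/2$ about its points are disjoint and lie in $\frac32\mathcal E'$. So it has $N\le3^k\prod_{i\le k}(a_i/a_k)$ points.

The balls in $\mathbb R^d$ of radius $\sqrt2a_k$ about these points cover $\mathcal E_a$. Hence $N$ balls of that radius cover $\mathcal E_b$. Project onto $\mathbb R^k$ and compare volumes. ∎

*Proof of Lemma 6.* For a law with density $f$ and distribution function $F$, write $h=f/(1-F)$ for its hazard rate. We use three elementary facts:

- The increasing map $g$ from $\gamma$ to this law satisfies $g'=h_\gamma/(h\circ g)$.
- If $f$ is log-concave, then $h$ is nondecreasing.
- For $x\ge-4$, we have $h_\gamma(x)\asymp\langle x\rangle$.

The variable $Z=\operatorname{arsinh}Y$ has density proportional to $e^{-P}$, where
$$P(z)=\tfrac12\sinh^2z-\log\cosh z,\qquad P'(z)=\sinh^2z\,\tanh z .$$
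In particular $P$ is convex. Given $\Theta=\theta$, the density of $\Xi$ is proportional to $\chi(v)e^{-P(\theta+\delta v)}$. This is log-concave, continuous and positive on $(-1,1)$, and smooth in $\theta$. The $C^1$ assertion follows from the implicit function theorem.

*The function $\theta$.* Since $|\Theta-Z|\le1$, comparison of quantiles gives $|\theta-\operatorname{arsinh}x_1|\le1$. Hence $\langle y\rangle\asymp\cosh\theta\asymp\langle x_1\rangle$. By symmetry assume $x_1\ge0$. Then
$$h_\Theta(\theta)=\frac{\mathbb E f_Z(\theta+\delta\Xi)}{\mathbb E[1-F_Z(\theta+\delta\Xi)]}\ge h_Z(\theta-1)\ge h_Z(\operatorname{arsinh}x_1-2)\gtrsim\langle x_1\rangle^2,$$
because $h_Z(z)=h_\gamma(\sinh z)\cosh z$. It follows that $\theta'\lesssim1/\langle x_1\rangle$.

*The derivative $\partial_1\zeta$.* We use the monotonicity argument of Efron [10]. By convexity of $P$, the conditional law of $\Xi$ decreases with $\theta$ in the likelihood ratio order. The conditional density of $Z$ is proportional to $\chi((z-\theta)/\delta)e^{-P(z)}$, and by log-concavity of $\chi$ it increases with $\theta$ in that order.

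So for fixed $x_2$, the quantile $\zeta$ is nonincreasing in $\theta$, while $\theta+\delta\zeta$ is nondecreasing. Thus $\delta|\partial_\theta\zeta|\le1$, and $\delta|\partial_1\zeta|\le\theta'\lesssim1/\langle y\rangle$.

*The distance to the endpoints.* By symmetry assume $\theta\ge0$, and put $N=\delta\cosh^2\theta\asymp\delta\langle y\rangle^2$. We claim that
$$0\le1+\zeta\lesssim\langle x_2\rangle/\sqrt N.\tag{9}$$
For $\theta\le2$ this is immediate, since $N\lesssim1$.

For $\theta\ge2$ we have $\delta P'(\theta+\delta v)\ge cN$ on $[-1,1]$. Also, $\chi(w-1)/w$ is nonincreasing for $w>0$. So the conditional density of $1+\Xi$, divided by $we^{-cNw}$, is nonincreasing. Consequently $cN(1+\Xi)$ is stochastically dominated by the law with density $we^{-w}$. The increasing map from $\gamma$ to that law is $\lesssim\langle x\rangle^2$. Therefore
$$(1+\zeta)^2\le2(1+\zeta)\lesssim\langle x_2\rangle^2/N .$$
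This proves (9), and with it the bound on $1-|\zeta|$.

*The derivative $\partial_2\zeta$.* Keep $\theta\ge0$. Let $g=\zeta(\theta,\cdot)$, and let $h$ be the hazard rate of the conditional law of $\Xi$. For $x\ge0$, monotonicity of $h$ gives
$$\big(g(x)-g(-1)\big)\,h(g(x))\ge\int_{g(-1)}^{g(x)}h=\int_{-1}^xh_\gamma\gtrsim\langle x\rangle^2 .$$
By (9), $g'(x)\lesssim(g(x)-g(-1))/\langle x\rangle\lesssim N^{-1/2}$. For $x\le0$, the same argument applied to the reflected law gives $g'(x)\lesssim(g(1)-g(x))/\langle x\rangle\lesssim N^{-1/2}$.

The bounds on the derivatives of $y$ now follow from $dy=\langle y\rangle(d\theta+\delta\,d\zeta)$. ∎
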